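# Hier-Prox by Soft-Thresholding: A Short Proof of the LassoNet Proximal Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

LassoNet selects the input features of a neural network by repeatedly solving a non-convex proximal problem. Lemhadri, Ruan, Abraham and Tibshirani gave its global solution in closed form. Their proof eliminates one block of variables through optimality conditions, and then follows a piecewise quadratic function across its pieces. Here we give a shorter proof of the full result. We add to the objective an explicit term that is non-positive on the feasible set. The sum separates into soft-thresholding problems, whose solutions are feasible and make the added term vanish. The proof uses only the Cauchy–Schwarz inequality, one completed square and the intermediate value theorem. It also covers a zero skip-layer input, where the original formula is undefined, and shows that the algorithm's index search can be replaced by a maximum.

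## 1 Introduction

### 1.1 Background

LassoNet (Lemhadri et al., 2021) bounds the first-layer weights $W$ of each feature by a multiple of the size of its skip-layer weight $b$. Every gradient step is followed by a proximal step that restores this constraint. The feasible set is not convex, yet the routines Hier-Prox and Group-Hier-Prox find the global optimum after a single sort. This is the main theorem of that paper, stated as the Proposition in its Appendix B.

A small example shows why the theorem has a short proof. Suppose that we minimize $\tfrac12(1-b)^2+\tfrac12(4-W)^2+|b|$ over scalars with $|W|\le|b|$. Adding $2(|W|-|b|)$ cannot increase the objective at a feasible point, and gives

$$
\Big[\tfrac12(1-b)^2-|b|\Big]+\Big[\tfrac12(4-W)^2+2|W|\Big].
$$

The brackets are minimized at $b=2$ and $W=2$, by soft-thresholding at levels $-1$ and $2$. This pair is feasible and the added term vanishes there, so it is globally optimal. We show that the same argument works for every input.

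Section 2 states the problem, Section 3 describes the construction, and Section 4 relates it to the algorithm. Section 5 compares the proof with earlier ones. The formal statement and the complete proof are in Appendix A.

### 1.2 Related Works

The closest arguments fall into three groups.

- **Elimination.** The only earlier proof of the full theorem that we know is that of Lemhadri et al. (2021), who minimize over $W$ for fixed $b$ and analyze the remaining function. Chierchia et al. (2012, Proposition 3.6) use elimination for a closely related convex problem, projection onto the epigraph of a weighted $\ell_\infty$ norm. They obtain a sorting formula of the same shape.

- **Separating direction from magnitude.** Liu et al. (2014) solve the non-convex proximal problem of the weak hierarchical lasso by treating signs and magnitudes separately. For penalties that depend only on a Euclidean norm, the corresponding reduction is standard; see Bertrand et al. (2022, Proposition 18). The Claim in our proof is an instance of this known fact, and we prove it in full.

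- **Multipliers.** A feasible minimizer of a Lagrangian that satisfies complementary slackness is optimal, with or without convexity. This principle is classical (Everett, 1963). Multipliers that shift a soft threshold are familiar from projection onto the simplex and the $\ell_1$ ball (see Condat, 2016). Bien et al. (2013, Appendix C) use them for the proximal step of a convex relaxation of the hierarchical lasso, which is the closest precedent for our method.

### 1.3 Proposed Method

We apply multipliers directly to the non-convex problem, in both variables at once, and allow the threshold on $b$ to become negative. One scalar equation supplies all the multipliers. The same equation gives the existence and uniqueness of the index in the sorting formula. The theorem is due to Lemhadri et al. and the tools are standard; our contribution is this proof.

## 2 Problem Formulation

Fix $v\in\mathbb R^k$, $U\in\mathbb R^K$ and parameters $\lambda,\bar\lambda,M\ge0$. The dimensions $k,K\ge1$ are arbitrary, and $\|\cdot\|$ is the Euclidean norm. The problem is

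$$
\begin{aligned}
\underset{b\in\mathbb R^k,\;W\in\mathbb R^K}{\text{minimize}}\quad & F(b,W)=\tfrac12\|v-b\|^2+\tfrac12\|U-W\|^2+\lambda\|b\|+\bar\lambda\|W\|_1\\
\text{subject to}\quad & \|W\|_\infty\le M\|b\|.
\end{aligned}
\tag{1}
$$

Group-Hier-Prox treats the case $\bar\lambda=0$, and Hier-Prox the case $\bar\lambda=0$, $k=1$.

## 3 Our proposal: shifting the thresholds

### 3.1 Background and notation

- We write $x_+=\max\{x,0\}$ and $\mathcal S_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$.
- A *direction* of a vector $x$ is a unit vector $e$ with $x=\|x\|e$. A non-zero vector has exactly one direction, and every unit vector is a direction of $0$.
- We put $u_i=|U_i|-\bar\lambda$, so that $(u_i)_+=\mathcal S_{\bar\lambda}(|U_i|)$.
- The sorted values are $u_{(1)}\ge\dots\ge u_{(K)}$, with $u_{(0)}=+\infty$ and $u_{(K+1)}=-\infty$.

### 3.2 Formulation

Suppose that the optimal $b$ has norm $t$. To bring $|W_i|$ within the bound $Mt$, we must raise its threshold $\bar\lambda$ by $\mu_i=(u_i-Mt)_+$. Adding $\sum_i\mu_i(|W_i|-M\|b\|)$ to $F$ does this, and also lowers the threshold on $b$ by $M\sum_i\mu_i$. Soft-thresholding $v$ at the new level returns a vector of norm

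$$
T(t)=\Big(\|v\|-\lambda+M\sum_{i=1}^K(u_i-Mt)_+\Big)_+ .
\tag{2}
$$

The supposition is consistent when $t=T(t)$. The proof starts from the unique solution $r$ of this equation and verifies that it gives the global optimum.

## 4 Optimization

### 4.1 From the fixed point to the sorting formula

If only the $s$ largest $u_i$ contribute to the sum in (2), then solving $t=T(t)$ gives

$$
r_s=\frac{(\|v\|-a_s)_+}{1+sM^2},\qquad\text{where}\quad a_s=\lambda-M\sum_{i=1}^s u_{(i)},\quad s=0,\dots,K.
\tag{3}
$$

These are the norms of the candidates that Hier-Prox examines. Appendix A shows that its interval test selects $r$, and that $r$ is also the largest candidate. The operator can therefore be written as follows, at a cost of $O(k+K\log K)$.

**Algorithm 1** (Hier-Prox without the index search).

1. Sort the $u_i$ and compute $r_0,\dots,r_K$ by cumulative sums.
2. Set $r=\max_s r_s$ and choose a direction $e$ of $v$.
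3. Return $b=re$ and $W_i=\operatorname{sign}(U_i)\min\{Mr,(u_i)_+\}$.

### 4.2 Zero skip-layer input

The optimal $b$ need not vanish when $v=0$. For $k=K=1$, $v=0$, $U=3$, $\lambda=M=1$ and $\bar\lambda=0$, the minimizers are $(b,W)=(\pm1,1)$. Taking $b=r\operatorname{sign}(v)$ with $\operatorname{sign}(0)=0$ would give the infeasible pair $(0,1)$. For this reason we state the result in terms of directions.

## 5 Discussion

The original proof has four stages:

1. It finds $W$ for fixed $b$, using strong duality and a case analysis of the KKT conditions.
2. It computes and minimizes the reduced objective's formula on each of $K+1$ pieces.
3. It introduces an auxiliary monotone sequence to show that exactly one candidate lies in its own piece.
4. It proves that the reduced objective is monotone on either side of that piece.

In our proof, the single chain of inequalities (6) replaces stages 1, 2 and 4. Stage 3 becomes the remark that the number $Mr$ lies in exactly one interval of a partition.

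Another proof could be assembled from the works in Section 1.2. One would pass to magnitudes, absorb the penalties into the data, apply the epigraphical projection of Chierchia et al., and translate their index test. The work then lies in proving the projection formula. Their proof uses elimination, convexity and differentiability of the reduced function, a composition rule for proximal operators, and a first-order condition. Our argument needs none of these steps. It also shows that (1) has no duality gap although it is not convex, and it exhibits optimal multipliers.

## Appendix A. Proofs

### Proof of the Proximal Formula

**Proposition 1** (Lemhadri et al., 2021, for $v\ne0$). *Let $r_s$ be given by (3), and let*

$$
I_s=\big[(u_{(s+1)})_+,\ (u_{(s)})_+\big),\qquad s=0,\dots,K.
$$

*Exactly one index $s^*$ satisfies $Mr_{s^*}\in I_{s^*}$. A pair $(b^*,W^*)$ is a global minimizer of (1) if and only if, for some direction $e$ of $v$,*

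$$
b^*=r_{s^*}e,\qquad W_i^*=\operatorname{sign}(U_i)\min\big\{M\|b^*\|,\ \mathcal S_{\bar\lambda}(|U_i|)\big\}\quad(i=1,\dots,K).
$$

For $v\neq0$ the minimizer is thus unique, and $r_se=\frac1{1+sM^2}\big(1-\frac{a_s}{\|v\|}\big)_+v$ is the vector $b_s$ of the original statement.

**Proof.** We first check that soft-thresholding is valid for thresholds of either sign.

*Claim. For any vector $x$ and any $\tau\in\mathbb R$, the minimizers of $y\mapsto\frac12\|x-y\|^2+\tau\|y\|$ are exactly the vectors $(\|x\|-\tau)_+\,e$ with $e$ a direction of $x$.*

Write $y=te$ with $t\ge0$ and $\|e\|=1$. Up to an additive constant, the function equals

$$
\tfrac12\big(t-(\|x\|-\tau)\big)^2+t\big(\|x\|-\langle x,e\rangle\big).
$$

The first term is smallest exactly at $t=(\|x\|-\tau)_+$. By Cauchy–Schwarz, the second is non-negative, and it vanishes exactly when $t=0$ or $e$ is a direction of $x$. The Claim follows.

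**The minimizers.** The function $T$ in (2) is continuous, non-negative and non-increasing. Hence $t-T(t)$ is continuous and strictly increasing, is at most $0$ at $t=0$, and tends to $+\infty$. So there is exactly one $r\ge0$ with $r=T(r)$. Put $\mu_i=(u_i-Mr)_+$ and

$$
\begin{aligned}
G(b,W)&=F(b,W)+\sum_i\mu_i\big(|W_i|-M\|b\|\big)\\
&=\Big[\tfrac12\|v-b\|^2+\Big(\lambda-M\sum_i\mu_i\Big)\|b\|\Big]+\sum_i\Big[\tfrac12(U_i-W_i)^2+(\bar\lambda+\mu_i)|W_i|\Big].
\end{aligned}
\tag{4}
$$

Apply the Claim to each bracket, and note that $u_i-\mu_i=\min\{Mr,u_i\}$. The unconstrained minimizers of $G$ are then exactly the pairs

$$
b^*=T(r)\,e=re,\qquad W_i^*=\operatorname{sign}(U_i)(u_i-\mu_i)_+=\operatorname{sign}(U_i)\min\{Mr,(u_i)_+\},
\tag{5}
$$

with $e$ a direction of $v$. (If $U_i=0$, then $u_i\le0$, so $W_i^*=0$ for either direction.)

These pairs satisfy $|W_i^*|\le Mr=M\|b^*\|$, with equality whenever $\mu_i>0$. They are therefore feasible, and $G=F$ at each of them. Since all $\mu_i\ge0$, every feasible $(b,W)$ satisfies

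$$
F(b,W)\ \ge\ G(b,W)\ \ge\ G(b^*,W^*)\ =\ F(b^*,W^*).
\tag{6}
$$

The second inequality is strict unless $(b,W)$ is one of the pairs (5). So these pairs are exactly the global minimizers of (1).

**The index.** Suppose that $t\ge0$ and $u_{(s+1)}\le Mt\le u_{(s)}$; the latter holds whenever $Mt\in I_s$. Then $T(t)=(\|v\|-a_s-sM^2t)_+$, that is,

$$
t-T(t)=\min\big\{t,\ (1+sM^2)\,t-(\|v\|-a_s)\big\}.
$$

The left side vanishes exactly at $t=r$, and the right side exactly at $t=r_s$. Thus, for such $t$,

$$
t=r\iff t=r_s.
\tag{7}
$$

The intervals $I_0,\dots,I_K$, some possibly empty, partition $[0,\infty)$. Let $I_{s^*}$ be the one that contains $Mr$. Taking $t=r$ in (7) gives $r_{s^*}=r$. Hence $Mr_{s^*}\in I_{s^*}$, and (5) is the stated formula. Conversely, if $Mr_s\in I_s$, then taking $t=r_s$ in (7) gives $r_s=r$, so $Mr\in I_s$ and $s=s^*$. $\blacksquare$

### Consequences for the Algorithms

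**Corollary 2.** *(a) Hier-Prox and Group-Hier-Prox return the global minimizer of (1) when $\bar\lambda=0$, $M>0$ and $v\ne0$. (b) For all inputs, $r=\max_s r_s$, so Algorithm 1 returns a global minimizer of (1).*

**Proof.** (a) These routines take the first $s$ with $|U_{(s+1)}|\le Mr_s\le|U_{(s)}|$, where $|U_{(0)}|=\infty$ and $|U_{(K+1)}|=0$. They return (5) with $r_s$ in place of $r$. The index $s^*$ passes this test, and by (7) every index that passes it has $r_s=r$.

(b) For every $s$, we have $\sum_i(u_i-Mr)_+\ge\sum_{i\le s}(u_{(i)}-Mr)$. Hence $r=T(r)\ge\|v\|-a_s-sM^2r$. Together with $r\ge0$, this gives $r\ge r_s$, and equality holds at $s=s^*$. $\blacksquare$
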